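\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered, ruled, vlined]{algorithm2e}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathtt{OPT}_f}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Diversity Maximization with Fairness Constraints on Multiple Sensitive Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair diversity maximization asks for $k$ elements of a metric space that are as far apart as possible and meet a quota for every demographic group. We study the problem with $\ell$ sensitive attributes, where groups overlap and each has a lower and an upper quota. We give a deterministic polynomial-time algorithm that returns exactly $k$ elements, achieves $\frac12$ of the optimal fair diversity, and meets every quota up to an additive $O(\sqrt{\ell})$. The error does not depend on the dataset size, the number of groups, or the quotas. Both guarantees are optimal unless P=NP: the ratio $\frac12$ cannot be improved even without quotas, and an error of $\Omega(\sqrt{\ell})$ is unavoidable at any positive ratio. The main ingredient is a vector balancing theorem with conflicts, which extends the recently proved Koml\'os bound. If the vertices of a graph carry unit vectors, and weights that sum to at most one on every closed neighborhood, then some independent set matches the weighted vector sum up to a constant in every coordinate. With the same $O(\sqrt{\ell})$ error, we obtain streaming algorithms with ratio $\frac{1-\varepsilon}{6}$ in one pass and $\frac{1-\varepsilon}{2}$ in multiple passes.
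\end{abstract}

\begin{IEEEkeywords}
algorithmic fairness, max-min dispersion, multiple sensitive attributes, discrepancy, streaming algorithm
\end{IEEEkeywords}

\section{Introduction}

A good summary of a large dataset avoids redundancy and leaves out no part of the population. A standard model for the first goal is \emph{max-min diversity maximization}, which selects $k$ out of $n$ elements so that the smallest distance between two selected elements is as large as possible. Its best polynomial-time approximation ratio is $\frac12$ unless P=NP~\cite{RRT}. A standard model for the second goal is \emph{group fairness}, which prescribes how many elements come from each of $m$ groups.

Wang, Fabbri, and Mathioudakis~\cite{WFM} combined the two goals in data streams. For disjoint groups, defined by one sensitive attribute, they obtained the ratio $\frac{1-\varepsilon}{3m+2}$. They closed by asking for better ratios and for fairness constraints on \emph{multiple sensitive attributes}.

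With several attributes, the natural requirement is a quota for each sex, a quota for each race, a quota for each age range, and so on. The experiments in~\cite{WFM} instead turn every combination of attribute values into a group. The number of groups then grows exponentially with the number of attributes. Moreover, a quota must be chosen for each combination, and a poor choice may exclude every diverse solution.

Little is known when the overlapping quotas are kept as they are. The known constant-factor algorithm takes time doubly exponential in $m$~\cite{MNS}. Known polynomial-time algorithms enforce only lower quotas. They either have a ratio exponentially small in $m$~\cite{MMM}, or miss a quota $k_i$ by up to $O(\sqrt{k_i\log m})$~\cite{MTW}. Some violation is necessary, because with many attributes it is NP-hard even to find a fair set. The question is therefore how much diversity and how much fairness can be guaranteed together. We show that the best possible guarantees for the two are attained simultaneously, up to a constant factor in the violation.

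\vspace{1mm}
\noindent\textbf{Our Contributions:}
Let $\ell$ be the number of attributes.
\begin{itemize}[leftmargin=*]
\item We prove a rounding theorem for arbitrary graphs (Theorem~\ref{thm:round}). Suppose each vertex $v$ has a vector $a_v$ with $\|a_v\|_2\le1$ and a weight $x_v\ge 0$, and each closed neighborhood has weight at most $1$. Then an independent set $S$ with $\|\sum_{v\in S}a_v-\sum_v x_va_v\|_\infty=O(1)$ can be found in polynomial time. For graphs without edges this is the Koml\'os bound~\cite{GFL,KL}, which we use as a subroutine.
\item We derive a deterministic polynomial-time $\frac12$-approximation algorithm that returns exactly $k$ elements and violates every lower and upper quota by $O(\sqrt{\ell})$ (Theorem~\ref{thm:main}). To our knowledge, ratio $\frac12$ with a constant violation is new even for one attribute.
\item We give two streaming algorithms with the same violation. One makes a single pass and has ratio $\frac{1-\varepsilon}{6}$ (Theorem~\ref{thm:one}). The other makes multiple passes, has ratio $\frac{1-\varepsilon}{2}$, and uses memory independent of the number of attribute combinations (Theorem~\ref{thm:multi}).
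\item We show that the ratio $\frac12$ and the order $\sqrt{\ell}$ are each optimal, however far the other is relaxed (Theorem~\ref{thm:hard}). We also show that one pass requires memory exponential in $\ell$ (Theorem~\ref{thm:space}).
\end{itemize}
The hidden constants are absolute but very large, so these results concern what is achievable in polynomial time and do not yet give a practical method.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:pre} defines the problem and our tools. Section~\ref{sec:alg} presents the algorithms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Related Work}
\label{sec:related}

Moumoulidou et al.~\cite{MMM} introduced fair max-min diversity maximization and obtained the ratio $\frac1{3m-1}$ for disjoint groups. Addanki et al.~\cite{AMMM} improved it to $\frac1{m+1}$. They also introduced the linear program that we round, and used it to get ratio $\frac12$ with fairness in expectation and ratio $\frac16$ with approximate fairness. Mestre et al.~\cite{MTW} raised the latter ratio to $\frac12$, with a shortfall of $O(\sqrt{k_i\log m})$ in a group with quota $k_i$. They also showed that no exactly fair rounding of this program beats $\frac14$. Ansari et al.~\cite{Ansari} achieved exact fairness with ratio $\frac14$ for constant $m$ and $\frac12$ for $m=2$. Streaming algorithms for disjoint groups appear in~\cite{WFM,AMMM,Kurkure}.

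For overlapping groups with lower quotas only, \cite{MMM} gives the ratio $1/\big(3\binom{m}{\lfloor m/2\rfloor}-1\big)$. The rounding of~\cite{MTW} also applies to overlapping lower quotas, but its authors note that capping the counts from above uses disjointness. Mahabadi et al.~\cite{MNS} study the same model as we do. They achieve ratio $\frac16$ with exact fairness in time $2^{2^{O(m^2)}}\mathrm{poly}(n)$. Our results allow an additive violation, so they do not subsume the exactly fair ones. Such violations are customary in fair clustering with overlapping groups~\cite{Bera}.

In combinatorics, Aharoni et al.~\cite{Aharoni} asked how well an independent set can represent every class of a vertex partition. In a graph of maximum degree $b$, Haxell's theorem~\cite{Haxell} provides $\lfloor |X_i|/(2b)\rfloor$ vertices from each class $X_i$. A recent preprint~\cite{Hard} obtains a logarithmic additive error for a related fair independent set problem. The Koml\'os conjecture, which concerns balancing without conflicts, was proved in 2026 by Guo, Fang, and Lu. See~\cite{KL} for an elementary proof and~\cite{GFL} for the algorithm.

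Our proofs borrow several known techniques: rounding by repeated halving~\cite{LSV}, the sparse--dense decomposition from graph coloring~\cite{Reed}, row sampling for matrix products~\cite{DKM}, pairwise dependent rounding~\cite{Srinivasan}, and the rule that selects a point when it comes first in its ball~\cite{AMMM}.

\section{Preliminaries}
\label{sec:pre}

\subsection{Fair Diversity Maximization with Multiple Attributes}

Let $X$ be a set of $n$ elements with a metric $d$, and let $div(S)$ be the smallest distance between two distinct elements of $S$. We are given groups $X_1,\dots,X_m\subseteq X$ such that each element lies in at most $\ell$ of them. This covers $\ell$ attributes, each of which partitions $X$ into any number of groups. The \emph{profile} of an element is the set of groups containing it.

\begin{definition}[Multi-Attribute Fair Diversity Maximization]
Given integers $k\ge2$ and $0\le l_i\le h_i\le k$ for $i\in[m]$, a \emph{solution} is a set $S\subseteq X$ with $|S|=k$. Its \emph{violation} is the least $z\ge0$ such that $l_i-z\le|S\cap X_i|\le h_i+z$ for all $i$. A solution is \emph{fair} if its violation is $0$. The problem MFDM asks for a fair solution of maximum diversity.
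\end{definition}

We assume that a fair solution exists, and write $S_f^*$ for an optimal one and $\OPT=div(S_f^*)$. A solution $S$ is \emph{$\alpha$-approximate} if $div(S)\ge\alpha\cdot\OPT$.

In a graph, $N(v)$ and $N[v]$ are the open and closed neighborhoods of $v$, and $N(T)=\bigcup_{v\in T}N(v)$. For numbers or vectors $a_v$ we write $a(A)=\sum_{v\in A}a_v$. All input numbers are rational, and $O(1)$ always denotes an absolute constant.

\subsection{Vector Balancing}

\begin{theorem}[Guo, Fang, and Lu~\cite{GFL}]\label{thm:komlos}
There are an absolute constant $\kappa\ge1$ and a deterministic polynomial-time algorithm that, given vectors $v_j$ with $\|v_j\|_2\le1$, finds signs $s_j\in\{\pm1\}$ with $\|\sum_js_jv_j\|_\infty\le\kappa$.
\end{theorem}

The running time in~\cite{GFL} counts arithmetic operations. Polynomial bit complexity for rational inputs is due to Li; see~\cite[Sec.~1.2]{GFL}. In the bit model, irrational scaling factors below are replaced by nearby rationals, which affects only constants. We need two consequences of Theorem~\ref{thm:komlos}.

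\begin{lemma}\label{lm:choice}
Let $Z_1,Z_2,\dots$ be finitely many random vectors, each given by a list of values with positive probabilities. If all values have Euclidean norm at most $R$, we can choose in polynomial time a value $z_j$ of each $Z_j$ with $\|\sum_j(z_j-\E Z_j)\|_\infty\le3\kappa R$.
\end{lemma}
\begin{proof}
Let $2^J$ be the least power of two that is at least the total length of the lists. Round the probabilities up or down to multiples of $2^{-J}$, keeping each total equal to $1$. This moves the sum of the means by at most $R$. Each $Z_j$ is now uniform on a list of length $2^J$, with repetitions.

While the lists have length $2^i>1$, pair the entries within each list, apply Theorem~\ref{thm:komlos} to the differences of all pairs, and keep from each pair the entry that receives a plus sign. The sum of the means moves by at most $2^{-i}\cdot2\kappa R$ in each coordinate. Summing over $i\ge1$ proves the claim.
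\end{proof}

\begin{lemma}\label{lm:local}
Let $r$ be a constant, and let $\omega$ be a tuple of independent random variables, each with at most $r$ values. Let $y_u(\omega)\in[0,1]$ be functions such that each function reads at most $r$ variables and each variable is read by at most $r$ functions. If $\|a_u\|_2\le2$ for all $u$, we can find in polynomial time an outcome $\omega$ with $\|\sum_u(y_u(\omega)-\E y_u)a_u\|_\infty\le6\kappa r^3$.
\end{lemma}
\begin{proof}
Greedily color the variables with $r^2$ colors so that no function reads two variables of one color. Fix the variables one color at a time, and track the conditional expectation of $\sum_uy_ua_u$. When a color is fixed, this expectation changes by a sum of terms, one for each variable of that color. Each term depends only on its own variable, has mean zero, and has norm at most $2r$. By Lemma~\ref{lm:choice}, we can keep the change within $6\kappa r$ in each coordinate.
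\end{proof}

\section{Algorithms}
\label{sec:alg}

We first develop the rounding algorithm, and then apply it in the offline and streaming settings.

\subsection{Balanced Rounding to an Independent Set}

\begin{algorithm}[t]
\caption{\textsf{Round}}\label{alg:round}
\Input{A graph $G$, weights $x\ge0$ with $x(N[v])\le1$ for all $v$, vectors with $\|a_v\|_2\le1$}
\Output{An independent set of $G$}
Copy vertices to make the weights uniform, and build a block system (Lemma~\ref{lm:decomp})\;
Halve the system until its order is a constant (Lemmas~\ref{lm:half} and~\ref{lm:sparse})\;
Choose loose items $T$ and weights on the cores by applying Lemma~\ref{lm:local} to a local random rule (Lemmas~\ref{lm:rule} and~\ref{lm:weights})\;
Choose one core item in each block that $T$ misses (Lemma~\ref{lm:light})\;
\Return{the vertices of the chosen items}\;
\end{algorithm}

Theorem~\ref{thm:komlos} controls linear constraints up to a constant error. Independence tolerates no error, and the condition $x(N[v])\le1$ leaves no slack to absorb one. Algorithm~\ref{alg:round} therefore treats two kinds of neighborhoods differently. A neighborhood that is almost a clique becomes a \emph{block}, whose weight we preserve exactly. Every other neighborhood has many nonadjacent pairs, and we turn these into slack. We show that both features survive a reduction to bounded degree, where Lemma~\ref{lm:local} applies.

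\begin{definition}[Block System]
A \emph{block system of order $D$} consists of a graph $H$ on a set $I$ of \emph{items}, vectors $a_u$ with $\|a_u\|_2\le2$, disjoint \emph{blocks} $K\subseteq I$ of exactly $D$ items, and a \emph{core} $C_K\subseteq K$ for each block. Items in no core, including those in no block, are \emph{loose}. The loose items of a block are pairwise adjacent, and a core item has no neighbor in its own block. A \emph{selection} is an independent set of $H$ with at most one item from each block.
\end{definition}

We fix the constants now. Let $c\ge1$ and $\lambda>0$ be the absolute constants of Lemmas~\ref{lm:half} and~\ref{lm:light}, whose proofs do not involve the following choices. Take an integer $\Lambda$ so large that $\gamma=\Lambda^{-4}$ and $\sigma=\gamma^2/6$ satisfy
\begin{equation}\label{eq:const}
\gamma\le\min\{2^{-30},\lambda/224\},\qquad 6e^{-\Lambda/3}\le\sigma^2/128 .
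\end{equation}
Let $\eta_*=\sigma^2/256$, and fix a power of two $D_*\ge(144c/\eta_*)^6$.

For an item $u$, let $t(u)=\sum_{v\in N(u)}|N(u)\cap N(v)|$ be the number of ordered adjacent pairs in $N(u)$. A system of order $D$ is \emph{$\eta$-good} if the following hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item Each item has at most $(1+\eta)D$ neighbors.
\item Each core item has at most $(6\gamma+\eta)D$ neighbors, and each block has at most $(6\gamma+\eta)D$ loose items.
\item Each item has at most $(\frac34+\eta)D$ neighbors in any one core.
\item Each item $u$ has $t(u)\le(1-\sigma+\eta)D^2$.
\end{enumerate}

\noindent\textbf{Building the Blocks:}
We start from a graph in which all weights equal $1/D$.

\begin{lemma}\label{lm:decomp}
Let $G=(V,E)$ have $|N[v]|\le D$ and $\|a_v\|_2\le1$ for all $v$. In polynomial time we can build a $0$-good system of order $D$ whose items are disjoint, possibly empty, sets that cover $V$. The vector of an item is the sum of the vectors of its vertices, and the union of any selection is independent in $G$.
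\end{lemma}
\begin{proof}
Start with $R=V$. While some $v\in R$ satisfies
\begin{equation}\label{eq:dense}
\sum_{u\in A}|N[u]\cap A|\ge(1-\gamma^2)D^2,\quad A=N[v]\cap R,
\end{equation}
remove the \emph{cluster} $Q=\{u\in A:|N[u]\cap A|\ge(1-\gamma)D\}$ from $R$. The sum in~\eqref{eq:dense} is at most $|Q|D+(D-|Q|)(1-\gamma)D$, so $(1-\gamma)D\le|Q|\le D$. Hence $|A\setminus Q|\le\gamma D$, and each vertex of $Q$ has at most $2\gamma D$ neighbors in $V\setminus Q$.

From now on $R$ is the final set. For a cluster $Q$, let $F$ be the set of vertices in $R$ with more than $\frac34D$ neighbors in $Q$. These sets are disjoint for different clusters, and counting the edges leaving $Q$ gives $|F|\le3\gamma D$.

Let $e=\max\{0,|Q\cup F|-D\}\le|F|$. The complement of $G[Q\cup F]$ has minimum degree at least $e$ and at least $2e$ vertices, so it has a matching with $e$ edges. Indeed, if a maximum matching were smaller, two unmatched vertices would send at least $2e$ edges to it. Three of these would reach one matching edge and yield an augmenting path.

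The block of $Q$ consists of the $e$ matched pairs, the other vertices of $Q\cup F$ as singletons, and enough empty items to reach $D$ items. Its core consists of the singletons from $Q$ and the empty items. Thus it has at most $e+|F|\le6\gamma D$ loose items. Every remaining vertex of $R$ is a singleton item in no block. In $H$, join the loose items of each block to one another. Join two items that do not share a block whenever they contain adjacent vertices. Each item is independent in $G$, and so is the union of a selection.

A core item has degree at most $2\gamma D$. A loose item in a block has at most two vertices, each with at most $D/4$ neighbors outside $Q$. Its degree is therefore at most $D/2+6\gamma D\le0.6D$. An item in no block has degree less than $D$ and at most $\frac34D$ neighbors in each core. This proves (G1)--(G3), and also (G4) for items in blocks.

Finally, let $u$ be in no block, and let $pD$ of its neighbors lie in blocks. The degree bounds give $t(u)\le(1-0.4p)D^2$. Since~\eqref{eq:dense} fails for the vertex of $u$, also $t(u)\le(1-\gamma^2+2p)D^2$. Five times the first bound plus the second gives $6t(u)\le(6-\gamma^2)D^2$, which is (G4).
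\end{proof}

\noindent\textbf{Reducing the Degree:}
We next discard half of the items at a time. Condition (G4) is quadratic, and we control it through a small sample of linear conditions.

\begin{lemma}\label{lm:half}
There is an absolute constant $c\ge 1$ with the following property. Given a block system of even order and maximum degree at most $b$, where $b\ge1$, we can find in polynomial time a set $I'\subseteq I$ containing exactly half of each block such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|2a(I')-a(I)\|_\infty\le c$;
\item $|Y\cap I'|\le|Y|/2+cb^{5/6}$ for every set $Y$ of the form $N(u)$, $N(u)\cap C_K$, or $K\setminus C_K$;
\item $t'(u)\le t(u)/4+cb^{11/6}$ for $u\in I'$, where $t'$ is computed in $H[I']$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an item $u$ of degree $\nu\ge1$. Let $B$ be the adjacency matrix of $H[N(u)]$, and let $\beta_v$ be its column for $v$, the indicator of $N(u)\cap N(v)$. Draw $q=\lceil b^{2/3}\rceil$ independent uniform items $v_1,\dots,v_q\in N(u)$. The matrix $W=\frac{\nu}{q}\sum_j\beta_{v_j}\beta_{v_j}^{\top}$ has mean $B^{\top}B$, and each of its $\nu^2$ entries has variance at most $\nu^2/q$. The method of conditional expectations thus finds $v_1,\dots,v_q$ with
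\[
\|W-B^{\top}B\|_F\le b^2/\sqrt q\le b^{5/3}.
\]

Do this for every $u$. Let $\mathcal Y$ consist of all the sets $N(u)\cap N(v_j)$ and the sets in (ii). Each item lies in at most $bq+2b+1\le5b^{5/3}$ of them. Append to the vector of each item its incidence vector in $\mathcal Y$, scaled by $b^{-5/6}$. The extended vectors have norm at most $3$. Pair the items within each block, and apply Theorem~\ref{thm:komlos} to the differences of the pairs together with the vectors of the items in no block. We get $s\in\{\pm1\}^I$, with opposite signs on each pair, such that
\[
\Big\|\sum_us_ua_u\Big\|_\infty\le6\kappa,\qquad|s(Y)|\le6\kappa b^{5/6}\quad(Y\in\mathcal Y).
\]
Then $I'=\{u:s_u=1\}$ satisfies (i) and (ii) with $c=6\kappa$. For (iii), restrict $s$ to $N(u)$. We have
\[
\|Bs\|_2^2\le s^{\top}Ws+b^{5/3}\|s\|_2^2\le37\kappa^2b^{8/3}.
\]
Therefore
\begin{align*}
4t'(u)&=(\mathbf 1+s)^{\top}B(\mathbf 1+s)\\
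&=t(u)+(2\cdot\mathbf 1+s)^{\top}Bs\le t(u)+21\kappa b^{11/6}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lm:sparse}
Given a $0$-good system whose order $D\ge D_*$ is a power of two, we can find in polynomial time an $\eta_*$-good induced subsystem $I_*$ of order $D_*$ with $\|a(I_*)/D_*-a(I)/D\|_\infty\le c$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:half} repeatedly. If the current system has order $D'$ and is $\eta$-good with $\eta\le1$, we may take $b=2D'$. The next system then has order $D'/2$ and is $(\eta+16cD'^{-1/6})$-good. Since $\sum_{j\ge1}2^{-j/6}<9$, the increments sum to at most $144cD_*^{-1/6}\le\eta_*$. The normalized vector sum moves by at most $c/D'$ in each step, and so by at most $c$ in total.
\end{proof}

\noindent\textbf{Choosing the Loose Items:}
In the next two lemmas, the system is $\eta_*$-good and has order $D=D_*$. Both bounds in (G2) are then at most $7\gamma D$. Let $H^+$ be $H$ with every block made a clique; its degree is at most $3D$. Call a family of random variables indexed by items \emph{local} if each is a function of independent seeds held by the items within distance $O(1)$ in $H^+$, and each seed has $O(1)$ values. Lemma~\ref{lm:local} applies to local families with $r=O(1)$.

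A neighborhood may now have more than $D$ items, and yet we must select each loose item with probability $1/D$. Condition (G4) makes up the difference.

\begin{lemma}\label{lm:rule}
There is a random independent set $T$ of loose items, with local membership indicators, such that (i) $\Pr[u\in T]=1/D$ for every loose item $u$, and (ii) in every outcome, $|N(T)\cap C_K|\le\frac78|C_K|$ for every block $K$.
\end{lemma}
\begin{proof}
Let $M=\lfloor(1+\eta_*)D\rfloor+1\le(1+2\eta_*)D$. For a loose item $u$, let $n_K(u)=|N(u)\cap C_K|$ and $n(u)=\sum_Kn_K(u)$. Let $\Gamma(u)$ consist of the loose items in $N[u]$ and enough dummies, private to $u$, to make $|\Gamma(u)|=M$. By (G1), there are at least $n(u)$ dummies. Give all loose items and dummies independent uniform labels in $[0,1]$. The \emph{rank} of $u$ is its position in $\Gamma(u)$ in increasing order of labels.

\emph{Winners.} Say that $u$ \emph{wins} if it has rank $1$, or if it has rank $2$ and the first member of $\Gamma(u)$ is either a dummy or an item of rank at least $3$. Winners are pairwise nonadjacent, because a neighbor that precedes a winner has rank at least $3$.

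For $v\in\Gamma(u)\setminus\{u\}$, let $\pi_v$ be the probability that $u$ wins given that $v$ is first and $u$ is second in $\Gamma(u)$. If $\bar\pi$ is the average of these $M-1$ numbers, then $u$ wins with probability $(1+\bar\pi)/M$. For a dummy $\pi_v=1$, so $\bar\pi\ge n(u)/M$.

For an item $v$, let $g=|\Gamma(v)\setminus\Gamma(u)|\ge M-2-|N(u)\cap N(v)|$. Under the conditioning, $v$ has rank at least $3$ exactly when the first two members of $\Gamma(u)\cup\Gamma(v)$ lie outside $\Gamma(u)$. This event is independent of the order within $\Gamma(u)$. Hence
\[
\sqrt{\pi_v}=\sqrt{\frac{g(g-1)}{(M+g)(M+g-1)}}\ge\frac{g-1}{2M}.
\]
Averaging over items and dummies, and using (G4) and $M-1\ge D\ge1/\eta_*$, we get
\[
\sqrt{\bar\pi}\ge\frac{M-3-t(u)/(M-1)}{2M}\ge\frac{\sigma-4\eta_*}{2}\ge\frac\sigma4.
\]
The mean of our two bounds on $\bar\pi$ gives
\begin{equation}\label{eq:win}
\Pr[u\text{ wins}]\ge\frac1M\Big(1+\frac{n(u)}{2M}+\frac{\sigma^2}{32}\Big).
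\end{equation}

\emph{Early items.} Call a loose item \emph{early} if its label is at most $\Lambda/M$. Fix two disjoint subsets of $\Gamma(u)\setminus\{u\}$, each of size at least $M/3$. If $u$ wins with label $z$, one of them has no label below $z$. By~\eqref{eq:const}, the probability that $u$ wins and is not early is at most
\begin{equation}\label{eq:late}
\int_{\Lambda/M}^{\infty}2e^{-zM/3}\,dz\le\frac{\sigma^2}{128M}.
\end{equation}

\emph{Vetoes.} Let $Y_{K,u}$ be the sum of $n_K(w)$ over the early items $w\ne u$ with $n_K(w)\le n_K(u)$. The block $K$ \emph{vetoes} $u$ if $Y_{K,u}>D/16$. By (G2), $\sum_wn_K(w)\le7\gamma D^2$. Items are early independently, so $Y_{K,u}$ has mean at most $7\gamma\Lambda D\le D/32$ and variance at most $7\gamma\Lambda D\,n_K(u)$. By Chebyshev's inequality, $K$ vetoes $u$ with probability at most $2^{14}\gamma\Lambda\,n_K(u)/M$. Vetoes of $u$ do not depend on its own label. Thus $u$ is early and vetoed by some block with probability at most
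\begin{equation}\label{eq:veto}
2^{14}\gamma\Lambda^2\,\frac{n(u)}{M^2}\le\frac{n(u)}{2M^2}.
\end{equation}

Let $T_0$ be the set of early winners that are not vetoed. By \eqref{eq:win}--\eqref{eq:veto},
\[
\Pr[u\in T_0]\ge\frac{1+6\eta_*}{M}\ge\frac{1+2\eta_*}{D}.
\]
If $u\in T_0$ maximizes $n_K(u)$, then (G3) and the absence of a veto give
\[
|N(T_0)\cap C_K|\le n_K(u)+\tfrac{D}{16}\le\big(\tfrac{13}{16}+\eta_*\big)D\le\tfrac78|C_K|.
\]

\emph{Finite seeds.} Membership of $u$ in $T_0$ depends only on comparisons among $O(1)$ labels and the threshold $\Lambda/M$. These labels belong to items within distance $3$ of $u$ in $H^+$ and to their dummies. Round all labels to a grid, and break ties by a fixed order. Independence and (ii) still hold in every outcome. If the grid size is a large enough constant, the comparisons for $u$ change with probability at most $\eta_*/D$, so $\Pr[u\in T_0]\ge1/D$ still holds. Compute this probability by enumeration. To obtain $T$, keep each $u\in T_0$ with probability $1/(D\Pr[u\in T_0])$, using an independent coin.
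\end{proof}

Call a block \emph{open} if it contains no item of $T$. An open block must choose a core item that is not adjacent to $T$. The next lemma shows that this restriction need not bias its choice.

\begin{lemma}\label{lm:weights}
There is a local family $y_u\in[0,1]$, with $\E y_u=1/D$ for all items, such that the following hold in every outcome. On the loose items, $y$ is the indicator of $T$. On the core of an open block, $y$ sums to $1$, vanishes on $N(T)$, and is at most $32/D$. On the other cores, $y$ is zero.
\end{lemma}
\begin{proof}
Fix a block with core $C$. Its loose items form a clique, so it is open with probability $|C|/D\ge\frac12$. Condition on this event, and let $q_B$ be the probability that $N(T)\cap C=B$. By (G2) and Lemma~\ref{lm:rule}(i), each $v\in C$ lies in the random set $B$ with probability at most $14\gamma\le\frac1{16}$.

Build a flow network with a node for each $B$ with $q_B>0$ and a node for each $v\in C$. It has arcs of capacity $q_B$ from the source to $B$, of capacity $16q_B/|C|$ from $B$ to each $v\notin B$, and of capacity $1/|C|$ from $v$ to the sink. A cut whose sink side meets $C$ in $Y$ has capacity at least
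\[
1-\frac{|Y|}{|C|}+\sum_Bq_B\min\Big\{1,\frac{16|Y\setminus B|}{|C|}\Big\}.
\]
If $|Y|\ge\frac{15}{16}|C|$, every minimum equals $1$ by Lemma~\ref{lm:rule}(ii). Otherwise each minimum is at least $\frac{16}{15}|Y\setminus B|/|C|$, whose mean is at least $|Y|/|C|$. In both cases the capacity is at least $1$. Hence there is a flow $f$ of value $1$, which saturates all source and sink arcs.

When the block is open and $N(T)\cap C=B$, set $y_v=f(B,v)/q_B$ for $v\in C\setminus B$. In all other cases set $y_v=0$. Without the conditioning, $\E y_v=\frac{|C|}{D}\cdot\frac1{|C|}=\frac1D$. The remaining properties follow from the capacities. The value $y_v$ depends only on the part of $T$ within distance $2$ of $v$ in $H^+$, so the family is local.
\end{proof}

\noindent\textbf{Choosing the Core Items:}
Only conflicts between different cores remain, and they have small weight.

\begin{lemma}\label{lm:light}
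There is an absolute constant $\lambda>0$ with the following property. Let the vertex set $I$ of a graph be partitioned into independent sets $K$, and let $\|a_u\|_2\le2$. Let $p\ge0$ satisfy $p(K)=1$ for all $K$ and $p(N(u))\le\lambda$ for all $u$. Then we can find in polynomial time an independent set $S$ in the support of $p$, with one vertex from each $K$, such that $\|a(S)-\sum_up_ua_u\|_\infty=O(1)$.
\end{lemma}
\begin{proof}
Fix powers of two $b_0\ge(36c)^6$ and $\theta<1$ such that $36\kappa2^{12b_0}\theta\le\frac18$. Let $\lambda=\theta/2$.

\emph{Reducing the degree.} Let $M$ be the least power of two that is at least $\max\{b_0,2|I|\}/\theta$. Round $p$ up or down to multiples of $1/M$, keeping $p(K)=1$. This moves $\sum_up_ua_u$ by at most $1$. Replace each $u$ by $Mp_u$ copies, and join copies of adjacent vertices. We get a block system of order $M$ without loose items, with degree at most $\lambda M+|I|\le\theta M$.

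Apply Lemma~\ref{lm:half} until the order is $b_0/\theta$. At order $M'$, consider the ratio of the maximum degree to $\theta M'$. It starts at most $1$. While it is at most $2$, a step raises it by at most $4c(\theta M')^{-1/6}$. These increments sum to at most $36cb_0^{-1/6}\le1$, so the final degree is at most $2b_0$. Let $p$ now give each remaining item the weight $\theta/b_0$. Then $p(K)=1$, and the halving has moved $\sum_up_ua_u$ by at most $c$ in each coordinate.

\emph{Removing the edges.} Split each block into four equal quarters, numbered $1$ to $4$. Greedily split the edges into at most $4b_0$ matchings. Assign to each edge a number $j\in\{1,2,3\}$ such that neither endpoint lies in a quarter numbered $j$, and split each matching by this number. We process the resulting matchings in rounds $i=0,1,\dots$, of which there are at most $12b_0$. At the start of round $i$, the invariant is that each block has weight $1$, each quarter has weight at least $\frac18$, and $0\le p_u\le\beta_i=2^i\theta$ for all $u$.

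Consider round $i$, and let $j$ be the number of its matching. For each of its edges $uv$ with $p_u,p_v>0$, define a random move. It puts the whole weight $p_u+p_v$ on $u$ with probability $p_u/(p_u+p_v)$, and otherwise on $v$. It offsets the change at each endpoint on quarter $j$ of that endpoint's block, in proportion to the weights at the start of the round. The move is a vector $\xi$ indexed by items that has mean zero, sums to zero on each block, and satisfies $\|\xi\|_1\le4\beta_i$.

Represent the move by the vector consisting of $\sum_w\xi_wa_w$ and the sums of $\xi$ over all quarters. Its norm is at most $12\beta_i$. By Lemma~\ref{lm:choice}, we can choose outcomes for all moves of the round so that, applied together, they change each coordinate of $\sum_up_ua_u$ and the weight of each quarter by at most $36\kappa\beta_i$.

Over all rounds these changes sum to at most $\frac18$, so each quarter keeps weight at least $\frac18$. A quarter numbered $j$ contains no endpoint of the matching, so it is only rescaled, by a factor in $[0,2]$. Hence weights stay nonnegative and at most double, which restores the invariant. Zero weights stay zero, and every processed edge has an endpoint of weight zero.

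At the end, the support of $p$ is independent. A last use of Lemma~\ref{lm:choice} picks one item of the support from each block, with error at most $6\kappa$.
\end{proof}

\begin{theorem}\label{thm:round}
Let $G=(V,E)$ be a graph, let $x\in\mathbb{Q}_{\ge0}^V$ satisfy $x(N[v])\le1$ for all $v$, and let $a_v$ be vectors of any common dimension with $\|a_v\|_2\le1$. In deterministic polynomial time, \textnormal{\textsf{Round}} finds an independent set $S$ with
\[
\Big\|\sum_{v\in S}a_v-\sum_{v\in V}x_va_v\Big\|_\infty=O(1).
\]
\end{theorem}
\begin{proof}
Let $D$ be the least power of two that is at least $\max\{|V|,D_*\}$. Replace each $v$ by a clique of $\lfloor Dx_v\rfloor$ copies with vector $a_v$, and join copies of adjacent vertices. Closed neighborhoods now have size at most $D$, and an independent set of copies corresponds to an independent set of $G$ with the same vector sum. Lemmas~\ref{lm:decomp} and~\ref{lm:sparse} give an $\eta_*$-good system $I_*$ of order $D_*$ with $\|a(I_*)/D_*-\sum_vx_va_v\|_\infty\le c+1$.

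Apply Lemma~\ref{lm:local} to the family of Lemma~\ref{lm:weights}. We get an outcome $(T,y)$ with $\|\sum_uy_ua_u-a(I_*)/D_*\|_\infty=O(1)$. In the graph induced by the cores of the open blocks, each neighborhood has $y$-weight at most $7\gamma D_*\cdot32/D_*\le\lambda$. Lemma~\ref{lm:light} picks an independent set $T'$ with one item from each of these cores, with a further error of $O(1)$. Since $T'$ lies in the support of $y$, it avoids $N(T)$. So $T\cup T'$ is a selection, and its union gives $S$.

There are at most $D|V|$ copies and $O(\log D)$ halving steps. Each local distribution and each flow network has constant size. Thus the running time is polynomial.
\end{proof}

\noindent\textbf{Comparison with Prior Art:}
In a graph of maximum degree $b$, take $x_v=1/(b+1)$. If each vertex lies in at most $\ell$ of the sets $X_i$, Theorem~\ref{thm:round} applied to scaled incidence vectors gives an independent set with $|X_i|/(b+1)\pm O(\sqrt\ell)$ vertices in every $X_i$. Disjoint cliques show that the fraction $1/(b+1)$ is the largest possible. Haxell's theorem guarantees the fraction $1/(2b)$, rounded down, and requires disjoint sets.

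\subsection{Offline Algorithm}

For $\mu>0$, let $G_\mu$ be the graph on $X$ that joins elements at distance less than $\mu$. Its independent sets are the sets of diversity at least $\mu$. For a graph $G=(V,E)$ whose vertices have profiles, let $\mathrm{LP}(G)$ be the following system, which is the program of~\cite{AMMM} with two-sided quotas:
\begin{gather*}
x\ge0,\qquad x(V)=k,\qquad x(N[v])\le1\quad(v\in V),\\
l_i\le x(X_i)\le h_i\quad(i\in[m]).
\end{gather*}
Our algorithm \textsf{MFDM-Offline} considers the values $\mu=d(u,v)/2$ for distinct $u,v\in X$. It takes the largest one for which $\mathrm{LP}(G_\mu)$ is feasible, and rounds a feasible point by the next lemma.

\begin{lemma}\label{lm:size}
Let each vertex of $G=(V,E)$ lie in at most $\ell$ groups. Let $x\ge0$ satisfy $x(N[v])\le1$ for all $v$ and $k-1<x(V)\le k$. In polynomial time we can find an independent set $S$ with $|S|=k$ and $|S\cap X_i|=x(X_i)\pm O(\sqrt\ell)$ for all $i$.
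\end{lemma}
\begin{proof}
Let $a_v$ have one coordinate equal to $\frac12$, followed by the incidence vector of the profile of $v$ divided by $2\lceil\sqrt\ell\,\rceil$. Theorem~\ref{thm:round} gives an independent set $S$ with the required group counts and $|S|=k\pm O(1)$. While $|S|>k$, delete a vertex. While $|S|<k$, the closed neighborhoods of its vertices have total weight at most $k-1<x(V)$, so we can add a vertex outside all of them. Each count changes by $O(1)$.
\end{proof}

\begin{theorem}\label{thm:main}
\textnormal{\textsf{MFDM-Offline}} is deterministic, runs in time polynomial in the input size, and returns a $\frac12$-approximate solution with violation $O(\sqrt\ell)$.
\end{theorem}
\begin{proof}
Let $\mu=\OPT/2$, which is one of the values considered. Two elements of a closed neighborhood in $G_\mu$ are at distance less than $2\mu$. So each closed neighborhood contains at most one element of $S_f^*$, and the indicator of $S_f^*$ satisfies $\mathrm{LP}(G_\mu)$. The chosen value is therefore at least $\OPT/2$, and Lemma~\ref{lm:size} completes the proof.
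\end{proof}

\subsection{Streaming Algorithms}

As in~\cite{WFM}, we assume known bounds $d_{min}$ and $d_{max}$ on the distances between distinct elements, with $\Delta=d_{max}/d_{min}\ge2$. For $\varepsilon\in(0,1)$, let $\mathcal U$ be the set of numbers $\frac13d_{min}(1-\varepsilon)^{-j}$, $j=0,1,\dots$, that do not exceed $d_{max}$. Then $|\mathcal U|=O(\frac{\log\Delta}{\varepsilon})$. Let $\tau$ be the number of distinct profiles in $X$.

\vspace{1mm}
\noindent\textbf{One Pass:}
We maintain the group-specific candidates of \textsf{SFDM2}~\cite{WFM}, with profiles in place of groups. For each $\mu\in\mathcal U$ and each profile $P$ seen so far, we keep a set $S_{\mu,P}$. An arriving element with profile $P$ joins it if $|S_{\mu,P}|<k$ and the element is at distance at least $\mu$ from all its members. Call $P$ \emph{full} for $\mu$ if $|S_{\mu,P}|=k$ at the end. As in~\cite{MMM,WFM}, full and non-full candidates are treated separately.

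In post-processing, let $G'_\mu$ be the subgraph of $G_{\mu/2}$ induced by the candidates of the non-full profiles, together with $k$ isolated \emph{placeholder} vertices of each full profile. Take the largest $\mu\in\mathcal U$ for which $\mathrm{LP}(G'_\mu)$ is feasible, and apply Lemma~\ref{lm:size}. Then replace the selected placeholders one at a time. A placeholder of profile $P$ is replaced by a member of $S_{\mu,P}$ at distance at least $\mu/2$ from all real elements chosen so far.

\begin{theorem}\label{thm:one}
The one-pass algorithm returns a $\frac{1-\varepsilon}{6}$-approximate solution with violation $O(\sqrt\ell)$. It stores $O(\frac{k\tau\log\Delta}{\varepsilon})$ elements, computes $O(\frac{k\log\Delta}{\varepsilon})$ distances per element, and post-processes in polynomial time.
\end{theorem}
\begin{proof}
A replacement always exists. Fewer than $k$ real elements have been chosen, and each is at distance less than $\mu/2$ from at most one of the $k$ members of $S_{\mu,P}$. Replacements preserve all counts, so the output has diversity at least $\mu/2$ and violation $O(\sqrt\ell)$.

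We claim that $\mathrm{LP}(G'_\mu)$ is feasible whenever $3\mu\le\OPT$. Map the elements of $S_f^*$ with full profiles to distinct placeholders of the same profiles. Map every other element of $S_f^*$ to a member of its candidate at distance less than $\mu$, which exists because the candidate never filled up. Two images of the second kind are at distance more than $\OPT-2\mu\ge\mu$. Hence they are distinct and lie in no common closed neighborhood of $G'_\mu$. The indicator of the image is therefore feasible.

Some $\mu\in\mathcal U$ lies in $[\frac{1-\varepsilon}{3}\OPT,\frac13\OPT]$, which gives the ratio. For each guess, we store at most $k\tau$ elements and compare an arriving element with at most $k$ of them.
\end{proof}

\noindent\textbf{Multiple Passes:}
More passes remove the dependence on $\tau$ and recover the optimal ratio up to a factor $1-\varepsilon$. We solve the linear program approximately by the sampling method of Grigoriadis and Khachiyan~\cite{GK}.

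\begin{theorem}\label{thm:multi}
There is a randomized algorithm that makes $L=O(k^4\log(n+m))$ passes and stores the quotas and $O(\frac{L\log\Delta}{\varepsilon})$ elements and indices. It runs in polynomial time and, with probability at least $0.9$, returns a $\frac{1-\varepsilon}{2}$-approximate solution with violation $O(\sqrt\ell)$.
\end{theorem}
\begin{proof}
Run all $\mu\in\mathcal U$ in parallel. Consider a matrix $A$ with a column for each $u\in X$. It has a row $\mathbf 1[d(u,v)<\mu]-\frac1k$ for each $v\in X$, and rows $\mathbf 1[u\in X_i]-\frac{h_i}{k}$ and $\frac{l_i}{k}-\mathbf 1[u\in X_i]$ for each group. Its entries lie in $[-1,1]$. If $2\mu\le\OPT$, every row has average at most $0$ over the columns in $S_f^*$.

Let $\delta=k^{-2}$. In pass $t$, independently sample a row $r_t$ and a column $u_t$ with probabilities proportional to $\exp(\frac\delta8\sum_{s<t}A(r,u_s))$ and $\exp(-\frac\delta8\sum_{s<t}A(r_s,u))$. These weights can be computed from the stored samples, so weighted reservoir sampling suffices. By the regret bound for exponential weights and Azuma's inequality~\cite{CBL}, with probability at least $0.9$ both players have average regret at most $\delta/2$ after $L=O(\delta^{-2}\log(n+m))$ passes. If $2\mu\le\OPT$, this gives
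\[
\max_r\frac1L\sum_tA(r,u_t)\le\min_u\frac1L\sum_tA(r_t,u)+\delta\le\delta.
\]

Let $x$ be $\frac{k^2}{k+1}$ times the empirical distribution of the $u_t$. Its total lies in $(k-1,k]$. The inequality above implies $x(N[v])\le1$ in $G_\mu$ and $l_i-1\le x(X_i)\le h_i+1$. Take the largest guess for which these conditions hold in the subgraph induced by the sampled columns, and apply Lemma~\ref{lm:size} to that subgraph. The ratio follows because $\mathcal U$ meets $[\frac{1-\varepsilon}{2}\OPT,\frac12\OPT]$.
\end{proof}

\noindent\textbf{Comparison with Prior Art:}
For one attribute we have $\tau=m$, so Theorem~\ref{thm:one} has the memory and update cost of \textsf{SFDM2}. It improves the ratio from $\frac{1-\varepsilon}{3m+2}$ to $\frac{1-\varepsilon}{6}$ for $m\ge2$, at the price of a constant violation.

\section{Lower Bounds}
\label{sec:lower}

We use the hardness of \emph{2-2 set splitting}~\cite{Guruswami,CNN}. There are constants $B\in\mathbb Z^+$ and $\varphi>0$ for which the following problem is NP-hard. We are given $s$ sets of size four, with each element in at most $B$ sets. We must distinguish whether some $\pm1$ coloring $\chi$ of the elements has sum zero on every set, or every coloring has nonzero sum on at least $\varphi s$ sets. Our reduction adapts the Hadamard amplification of Charikar, Newman, and Nikolov~\cite{CNN}.

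\begin{theorem}\label{thm:hard}
There are constants $c_0,\ell_0>0$ such that, unless P=NP, no polynomial-time algorithm for MFDM guarantees either of the following:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item a fixed ratio $\alpha>\frac12$, with any violation;
\item a fixed ratio $\alpha>0$ with violation at most $c_0\sqrt\ell$, for a fixed number $\ell\ge\ell_0$ of attributes.
\end{enumerate}
\end{theorem}
\begin{proof}
Solutions have exactly $k$ elements, so (i) is the hardness of the unconstrained problem~\cite{RRT}.

For (ii), let $\ell_0=4B$, and let $h$ be the largest power of two with $4Bh\le\ell$. Take a set splitting instance. By taking disjoint copies, assume $s\ge4Bh$. Greedily divide the sets into $4B$ classes of pairwise disjoint sets. Cut each class into batches of $h$ sets, padding its last batch with empty sets. There are at most $2s/h$ batches.

For each element $z$, create points $(z,+1)$ and $(z,-1)$ at distance $\alpha/2$. All other distances are $1$, and $k$ is the number of elements. The solutions of diversity more than $\alpha/2$ are exactly the sets $S_\chi=\{(z,\chi(z))\}_z$, and these have diversity $1$.

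Let $W$ be an $h\times h$ Hadamard matrix. For each batch $Z_1,\dots,Z_h$ and each $i\in[h]$, create the group $\{(z,W_{ij}):j\in[h],z\in Z_j\}$, with both quotas equal to $\frac12\sum_j|Z_j|$. For a fixed class and a fixed $i$, these groups are disjoint. Together with an unconstrained group for the remaining points, they form one attribute. So there are at most $4Bh\le\ell$ attributes. With $\xi=(\chi(Z_j))_{j\in[h]}$, the count of $S_\chi$ in the $i$-th group of the batch differs from its quota by $\frac12(W\xi)_i$.

If some $\chi$ has sum zero on every set, then $S_\chi$ is fair and $\OPT=1$. The algorithm must then return some $S_{\chi'}$ with violation at most $c_0\sqrt\ell$. In the other case, every $\chi$ has a batch with at least $\varphi h/2$ nonzero sums, each of absolute value at least $2$. For that batch, $\|W\xi\|_\infty\ge\|\xi\|_2\ge\sqrt{2\varphi h}$. So every $S_\chi$ has violation at least $\sqrt{\varphi h/2}>\sqrt{\varphi\ell/(16B)}$. With $c_0=\sqrt{\varphi/(16B)}$, checking the output distinguishes the two cases.
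\end{proof}

Next we show that the dependence on $\tau$ in Theorem~\ref{thm:one} cannot be removed. We assume that the output lists the selected points themselves.

\begin{theorem}\label{thm:space}
Let $k$ be even and $\ell$ be sufficiently large. Any one-pass algorithm that returns a solution with violation less than $k/6$ with probability at least $\frac23$ needs $\Omega(\tau)$ bits of memory on some instances with $\ell$ binary attributes and $\tau=2^{\Omega(\ell)}$ profiles.
\end{theorem}
\begin{proof}
Let $q$ be the largest multiple of $8$ below $\ell$. We use $q$ attributes and one more called the marker. Two random subsets of $[q]$ of size $q/4$ share more than $q/8$ members with probability $2^{-\Omega(q)}$. Hence there is a family $\mathcal F$ of $2^{\Omega(q)}$ such subsets with pairwise intersections of size at most $q/8$.

We reduce from the index problem. Alice holds $z\in\{0,1\}^{\mathcal F}$, Bob holds $F\in\mathcal F$, and Bob must learn $z_F$ from one message. This needs $\Omega(|\mathcal F|)$ bits~\cite{KNR}. For each $F'\in\mathcal F$, Alice streams $k/2$ unmarked points whose attributes equal $1$ exactly on $F'$. She places them at distinct integers that encode $F'$ and $z_{F'}$, and sends the memory state. Bob streams $k/2$ marked points whose attributes equal $1$ exactly on $[q]\setminus F$. For each of the $q+1$ attributes, both quotas of the value $1$ are $k/2$. Bob's points together with Alice's points for $F$ form a fair solution.

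A solution with violation $w<k/6$ has at most $k/2+w$ of Alice's points, and these must supply each attribute in $F$ at least $k/2-w$ times. If none of them belongs to $F$, then $\frac q4(\frac k2-w)\le\frac q8(\frac k2+w)$, which gives $w\ge k/6$. So the output contains a point that reveals $z_F$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We determined what polynomial-time algorithms can guarantee for max-min diversity with quotas on $\ell$ sensitive attributes. The optimal ratio is $\frac12$, the optimal violation has order $\sqrt\ell$, and one algorithm attains both. The underlying rounding theorem holds for every conflict graph, and it also yields streaming algorithms with constant ratios.

Two questions remain. One is to find a proof of Theorem~\ref{thm:round} with constants small enough for use in practice. The other is to determine the best one-pass ratio at violation $O(\sqrt\ell)$, since we have not shown that $\frac16$ is optimal.

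\end{document}
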